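# On the Parallel Complexity of the von Neumann Economic Growth Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ and $B$ be $N\times N$ integer matrices with entries between $1$ and $N^3$, and let

$$\gamma^*:=\max\{\gamma \mid \exists\, y\ge 0,\ y\neq 0:\ By\ge\gamma Ay\}$$

be their von Neumann growth factor. We ask how many successive steps it takes to estimate $\gamma^*$ within a factor $K$. Put $\kappa=\log N/\log K$. For $4\le K\le\sqrt N$ we give an algorithm that uses $\kappa^{O(\kappa)}$ matrix-vector products. Its parallel time is $N^{o(1)}$ once $K$ outgrows every power of $\log N$. For $K=(\log N)^a$, with any fixed $a>0$, we show that the problem is P-complete. We also prove a matching unconditional bound on communication. Suppose that two firms divide the columns between them and exchange messages of at most $N^{2-\eta}$ bits, for a fixed $0<\eta<1$. Then $\kappa^{\Theta(\kappa)}$ messages are necessary and sufficient for $\log N\le K\le N^\beta$, where $\beta>0$ depends on $\eta$.

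**Key words:** von Neumann's growth model, weighted center, parallel algorithm, P-completeness, communication complexity

## 1 Introduction

An economy has $N$ goods and $N$ processes. Run for one period at unit intensity, process $j$ uses up column $j$ of a matrix $A$ and delivers column $j$ of a matrix $B$. The von Neumann economic growth (NEG) problem asks how fast the economy can expand out of its own output:

$$\gamma^*:=\max\{\gamma \mid \exists\, y\ge 0,\ y\neq 0:\ By\ge\gamma Ay\}.$$

Throughout, $e$ is the all-one vector, logarithms have base 2, and we assume

(A1) $A$ and $B$ are $N\times N$ integer matrices with all entries between $1$ and $N^3$.

This is a very well behaved case of the model. By von Neumann's theorem [14], there are probability vectors $y^*$ and $x^*$ with

$$By^*\ge\gamma^*Ay^*,\qquad B^Tx^*\le\gamma^*A^Tx^*. \tag{1}$$

Moreover, multiplying the individual entries by arbitrary factors between $1$ and $f$ changes $\gamma^*$ by a factor of at most $f$. We call $\bar\gamma$ a *$K$-approximation* if $\gamma^*/K\le\bar\gamma\le\gamma^*$, and we write $\kappa=\log N/\log K$.

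Ye [19] solved the NEG problem by following analytic centers through polynomially many linear systems. Nesterov and Nemirovskii [13] treated more general fractional programs. A linear system can be solved in polylogarithmic parallel time, so the number of iterations measures what is sequential in these methods. Must that number be polynomial when the data satisfy (A1) and a rough estimate is enough?

For $A=ee^T$ it need not be. The problem is then a matrix game with positive payoffs, which Luby and Nisan [11] approximate within any fixed factor above 1 in polylogarithmic time. Young [21] extended this to mixed packing and covering programs (see [4] for oracle bounds).

The known hardness results leave the general question open. Linear programming is P-complete [5], even to approximate [16], and so is exact positive linear programming [18]. These reductions need exact constraints or an exact optimum. The closest work is that of Kalai, Raz and Regev [9], who obtained hardness of approximation over a fixed polytope from the no-signaling proofs of Kalai, Raz and Rothblum [10] (see also [8]). Their reduction has quasi-polynomial size, and the underlying proofs allow only very small violations of the no-signaling equations. In our problem every inequality may be violated by a factor $K$, and no coefficient may vanish.

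We prove three results under (A1).

1. For $4\le K\le\sqrt N$, a $K$-approximation takes $\kappa^{O(\kappa)}$ matrix-vector products (Theorem 2). This number is constant if $K$ is a fixed power of $N$, and it is $N^{o(1)}$ if $\log K/\log\log N\to\infty$.
2. For every fixed $a>0$, approximation within $(\log N)^a$ is P-complete under logarithmic-space reductions (Theorem 9).
3. For $\log N\le K\le N^\beta$, two firms that each know some of the processes need $\kappa^{\Omega(\kappa)}$ messages of $N^{2-\eta}$ bits (Theorem 10). Here $0<\eta<1$ is fixed and $\beta>0$ depends on $\eta$.

Thus, unless every problem in P can be solved in time $n^{o(1)}$ with polynomially many processors, the threshold for parallel time $N^{o(1)}$ lies at polylogarithmic approximation factors. The third result needs no complexity assumption. It belongs to the study of interaction in economic mechanisms, as in [6].

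The algorithm computes approximate weighted centers of the attainable sets, one period at a time. Its inner update is the proportional one known from alternating minimization [3] and Fisher markets [1].

The lower bounds describe a computation by local distributions, as in [10, 17], and compare them with the true computation through random evaluations of polynomials, as in [12]. The main ingredient is a fingerprint with a logarithmic seed and an inverse-polynomial error, whose error bound survives the factor $K$. Its analysis uses a walk that retreats after an unlucky step, an idea familiar from noisy search [7].

## 2 An Algorithm Using Approximate Weighted Centers

A *corner* is a nonempty convex set $P$ of nonnegative vectors such that $0\le z'\le z\in P$ implies $z'\in P$. A *weight* is a vector $w>0$ with $e^Tw\le1$. Given corners $P,Q\subset R^N$ and $\lambda>0$, we call $(z,x)\in P\times Q$ a *$\lambda$-center for $w$* if

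$$z_jx_j\ge\lambda w_j\quad\text{for all } j.$$

This relaxes the equations of a weighted analytic center. Exact factorizations of this kind for pairs of corners appear in [2]. The definition is symmetric in $P$ and $Q$.

For a positive matrix $M=\{m_{ij}\}$ with $N$ columns, define the corners

$$P'=\{z'\ge0:\ z'\le Mz\text{ for some }z\in P\},\qquad Q'=\{x'\ge0:\ M^Tx'\in Q\}.$$

Fix an integer $k\ge2$. The following procedure receives a weight $v$ indexed by the rows of $M$.

**Centering Procedure.**

*Step 0.* Set $\sigma^0_{ij}=1/N$.

*Step 1.* For $s=1,\dots,k$, put $w^s_j=\sum_i v_i\sigma^{s-1}_{ij}$, obtain a $\lambda$-center $(z^s,x^s)$ of $(P,Q)$ for $w^s$, and set

$$\sigma^s_{ij}=\frac{m_{ij}z^s_j}{(Mz^s)_i}.$$

*Step 2.* Return $z'=\frac1k\sum_s Mz^s$ and $x'_i=\lambda N^{-1/k}v_i/z'_i$. □

The numbers $\sigma^s_{ij}$ need not be stored, since $w^{s+1}$ is obtained from one product with $M$ and one with $M^T$.

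**Lemma 1.** *The pair $(z',x')$ is a $\lambda N^{-1/k}$-center of $(P',Q')$ for $v$.*

*Proof.* Every row of $\sigma^s$ sums to 1, so each $w^s$ is a weight. Convexity gives $z'\in P'$, and $z'_ix'_i$ has the required value. It remains to show that $x'\in Q'$. We have

$$x^s_j\ge\frac{\lambda w^s_j}{z^s_j}=\lambda\sum_i v_im_{ij}\,\frac{\sigma^{s-1}_{ij}}{\sigma^s_{ij}\,(Mz^s)_i}.$$

Apply the arithmetic-geometric mean inequality twice and use $\sigma^k_{ij}\le1$:

$$\frac1k\sum_{s=1}^k\frac{\sigma^{s-1}_{ij}}{\sigma^s_{ij}\,(Mz^s)_i}\ \ge\ \left(\frac{\sigma^0_{ij}}{\sigma^k_{ij}}\right)^{1/k}\prod_{s=1}^k(Mz^s)_i^{-1/k}\ \ge\ \frac{N^{-1/k}}{z'_i}.$$

Hence $M^Tx'\le\frac1k\sum_sx^s$, and the right side belongs to $Q$. □

Now let $P_0=\{z\ge0: e^Tz\le1\}$ and $Q_0=\{x: 0\le x\le e\}$, and define

$$\begin{aligned}
P_{h+1}&=\{z\ge0:\ z\le By\text{ for some }y\ge0\text{ with }Ay\in P_h\},\\
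Q_{h+1}&=\{x\ge0:\ B^Tx\le A^Tx'\text{ for some }x'\in Q_h\}.
\end{aligned}$$

Thus $P_h$ holds the stocks attainable in $h$ periods, and $Q_h$ holds the prices reachable along paths on which no process makes a profit.

The pair $(w,e)$ is a $1$-center of $(P_0,Q_0)$ for $w$. To pass from $h$ to $h+1$, apply the procedure to $(Q_h,P_h)$ with $M=A^T$, exchange the two resulting corners, and apply it again with $M=B$. This recursion produces an $N^{-2h/k}$-center of $(P_h,Q_h)$ in $O(k^{2h})$ iterations. An *iteration* is one product of $A$, $B$, $A^T$ or $B^T$ with a vector, together with $O(N)$ further arithmetic operations.

**Algorithm 1.**

*Step 0.* Set $k=\lceil14\kappa\rceil$.

*Step 1.* Use the recursion to find a center $(z,x)$ of $(P_k,Q_k)$ for $e/N$.

*Step 2.* Return $\bar\gamma=(\min_iz_i)^{1/k}$. □

**Theorem 2.** *Assume (A1) and $4\le K\le\sqrt N$. Algorithm 1 finds a $K$-approximation in $\kappa^{O(\kappa)}$ iterations on numbers of $O(\log^3N)$ bits. Its parallel time is $\kappa^{O(\kappa)}(\log N)^{O(1)}$ with polynomially many processors.*

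*Proof.* By (1) and induction, all $z\in P_h$ and $x\in Q_h$ satisfy

$$(x^*)^Tz\le(\gamma^*)^h,\qquad x^TAy^*\le(\gamma^*)^{-h}e^TAy^*\le N^4(\gamma^*)^{-h}. \tag{2}$$

The first inequality gives $\bar\gamma\le\gamma^*$. Since $Ay^*\ge e$, the second gives $x_i\le N^4(\gamma^*)^{-k}$ for the computed center. In exact arithmetic $z_ix_i\ge N^{-3}$, so $z_i\ge N^{-7}(\gamma^*)^k$. Therefore

$$\bar\gamma\ge N^{-7/k}\gamma^*\ge\gamma^*/\sqrt K.$$

For finite precision, round each $w^s$ and both outputs downward, with relative error at most $\omega$. Also replace $\lambda$ by $(1-\omega)\lambda$ in Step 2 of the procedure. The proof of Lemma 1 applies to the vectors $z^s$ actually returned, and each level of the recursion loses a further factor $(1-\omega)^3$. Including the rounding of the final root, $\bar\gamma$ loses $(1-\omega)^7$. For $\omega=1/16$ this exceeds $1/2$, and $2\sqrt K\le K$.

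All vectors in the corners used have entries at most $N^{O(k)}$. Hence a returned center for $w$ has $z_j,x_j\ge N^{-O(k)}w_j$. In each call $e^Tv\ge(1-\omega)^{2k}$, the vector $w^1$ is uniform, and

$$w^{s+1}_j\ge(1-\omega)\frac{(e^Tv)\,z^s_j}{N^3\,e^Tz^s}\ge N^{-O(k)}w^s_j.$$

So all numbers lie between $N^{-O(k^2)}$ and $N^{O(k^2)}$, where $k=O(\log N)$. □

## 3 An Economy That Runs a Program

Both lower bounds come from one construction. Fix integers $k\ge2$, $K\ge2$ and $c\ge1$. Put $\Lambda=kK$, choose a prime $q$ with $\Lambda^{41}\le q\le2\Lambda^{41}$, and let $F$ be the field with $q$ elements.

**Programs.** A program has $k^k$ memory cells over $F$ and runs for $T=k^k$ steps. Its initial memory is $s^0=0$. Step $t$ computes

$$d_t=g_t\big(s^{t-1}_{I_t},\,s^{t-1}_{J_t}\big)$$

and adds $d_t$ to cell $o_t$, which gives $s^t$. Here $I_t$ and $J_t$ are nonempty sets of at most $c$ cells, and $g_t$ is an arbitrary function. The program *accepts* if $s^T_1=1$.

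**Fingerprints.** Take a complete $k$-ary tree of height $k$ with a register at every node. The leaves have height 0 and hold $s^t$. All other registers start at zero.

A seed $r=(r_0,\dots,r_{2k-1})\in F^{2k}$ drives $2k$ rounds. In round $\tau$, each internal node whose height has the parity of $\tau$ adds $\sum_{j=1}^k r_\tau^{\,j}u_j$ to its register, where $u_1,\dots,u_k$ are the registers of its children. The fingerprint is the history of the root. The parity condition ensures that a node and its children never change in the same round.

**Variables and rules.** Let $r|\tau$ denote the first $\tau$ entries of $r$. We introduce the following $F$-valued variables:

- $\xi(t,v,r|\tau)$, the register of node $v$ after $\tau$ rounds on memory $s^t$. It is indexed only by the prefix $r|\tau$. For a leaf $i$ we abbreviate $\xi(t,i,\emptyset)$ to $s^t_i$.
- $\zeta(t,r,\rho)$ for $\rho\in F$, a one-symbol *digest* of the fingerprint.
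- $d_t$, the result of step $t$.

Write $H_t(r)=\{\xi(t,\mathrm{root},r|\tau):1\le\tau\le2k\}$. The *rules* are these equations:

(R1) $\xi(0,v,r|\tau)=0$.

(R2) $\xi(t,v,r|(\tau+1))=\xi(t,v,r|\tau)+\sum_{j=1}^k r_\tau^{\,j}\,\xi(t,v_j,r|\tau)$ if $v$ is updated in round $\tau$ and has children $v_1,\dots,v_k$. For every other node the sum is omitted.

(R3) $\zeta(t,r,\rho)=\sum_{\tau=1}^{2k}\rho^{\tau-1}\xi(t,\mathrm{root},r|\tau)$.

(R4) $\xi(t,v,r|\tau)=\xi(t-1,v,r|\tau)+\chi\,d_t$. The constant $\chi$ is the value of that register when the memory is the unit vector at $o_t$.

(R5) $s^T_1=1$.

Running the program gives each variable a *true value*. The true values satisfy (R1)–(R4), because the registers are linear in the memory. They satisfy (R5) exactly when the program accepts. No rule involves the functions $g_t$.

**Windows.** Divide $[0,T]$ into $k$ equal intervals, and continue dividing until the intervals have unit length. Call the resulting intervals, including $[0,T]$, *standard*. A standard interval longer than 1 has $k+1$ *division points*, counting its ends.

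A *pool* is a set of variables of one of three kinds.

(a) Fix $t$, $r$ and a walk of $2k$ steps in the tree. Take all $\xi(t,v,r|\tau)$ where $v$ is the root, a node of the walk, or a child of such a node.

(b) Fix $r$, a sequence $(\rho_0,\dots,\rho_{2k-1})\in F^{2k}$ and a unit interval. Take $H_t(r)$ and all $\zeta(t,r,\rho_\tau)$, for every division point $t$ of a standard interval containing the unit interval.

(c) Take $H_t(r)\cup H_{t'}(r)$ and any one further variable.

A *window* is a subset of a pool with at most $13k$ elements, or one of the sets

$$S_{t,r}=H_{t-1}(r)\cup\{d_t\}\cup s^{t-1}_{J_t},\qquad S'_{t,r}=H_{t-1}(r)\cup\{d_t\}\cup s^{t-1}_{I_t}.$$

An assignment to a window is *legal* if it satisfies every rule whose variables all belong to the window.

**The economy.** There is a process $(S,\sigma)$ for every window $S$ and every legal assignment $\sigma$ to it. There are two kinds of goods.

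- A *consistency good* is indexed by an ordered pair of windows $S,S'$ and an assignment $\alpha$ to $S\cap S'$. The processes of $S$ that extend $\alpha$ consume it. The processes of $S'$ that extend $\alpha$ produce it.
- A *gate good* is indexed by $t$, $r$ and a legal assignment $\sigma$ to $S_{t,r}$. The process $(S_{t,r},\sigma)$ consumes it. A process $(S'_{t,r},\sigma')$ produces it if $\sigma'$ agrees with $\sigma$ on $H_{t-1}(r)\cup\{d_t\}$ and
$$g_t\big(\sigma'(s^{t-1}_{I_t}),\,\sigma(s^{t-1}_{J_t})\big)=\sigma(d_t).$$

Let $A_0$ and $B_0$ be the 0–1 matrices of consumption and production.

There are $q^{O(k)}$ pools, each with $O(k^3)$ elements. Since $k\le q$, there are $q^{O(k)}$ windows, each with at most $c+13k$ elements. So the numbers of goods and processes are at most $q^{c+Ck}$, for an absolute integer constant $C\ge3$. For any $N\ge q^{c+Ck}$, put

$$A=ee^T+(N^3-1)A_0,\qquad B=ee^T+(N^3-1)B_0. \tag{3}$$

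Repeating rows and columns leaves $\gamma^*$ unchanged and makes both matrices $N\times N$, so that (A1) holds. We analyze the matrices before this repetition.

## 4 Technical Results

Throughout Lemmas 3–7, suppose that $y\ge0$, $y\ne0$ and $Ay\le KBy$. We will deduce that the program accepts.

An *event* is a condition on a specified set of variables. If these variables belong to a window $S$, let $y_S(X)$ be the total intensity of the processes of $S$ that satisfy $X$. Scale $y$ so that the largest total intensity of a window is 1. Then $e^Ty\le N$. Set

$$\theta=q^{-3k},\qquad \varepsilon=2kK^3/q\le\Lambda^{-38}.$$

By (3), each good satisfies $(A_0y)_i\le K(B_0y)_i+KN/(N^3-1)$. Since $KN^2/(N^3-1)\le2K/N\le\theta$, every set $G$ of goods satisfies

$$\sum_{i\in G}(A_0y)_i+\theta\ \le\ K\Big(\sum_{i\in G}(B_0y)_i+\theta\Big). \tag{4}$$

Define $\mu_S(X)=y_S(X)+\theta$. This is monotone and subadditive in $X$. Applied to consistency goods, (4) gives

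$$\mu_S(X)\le K\mu_{S'}(X)\quad\text{if the variables of }X\text{ lie in }S\cap S'. \tag{5}$$

We omit the subscript when $S$ is exactly the set of variables of $X$. The event $\top$ with no variables, which always holds, satisfies

$$1/K\le\mu(\top)\le1+\theta. \tag{6}$$

The *error* of a variable is its assigned value minus its true value. A variable or set of variables is *right* if all its errors vanish, and *wrong* otherwise.

**Lemma 3.** *Let $S$ consist of at most $13k$ variables of one pool, including the variables of $X,X_1,\dots,X_m$, where $m\ge1$. If every legal assignment to $S$ that satisfies $X$ satisfies some $X_j$, then*

$$\mu(X)\le K^2\sum_j\mu(X_j).$$

*Proof.* By (5), $\mu(X)\le K\mu_S(X)\le K\sum_j\mu_S(X_j)\le K^2\sum_j\mu(X_j)$. □

Each deduction thus loses a factor $K^2$. Randomness will make up for these losses.

Let $(\rho_0,\dots,\rho_{2k-1})$ be uniform in $F^{2k}$. A *collision in round $\tau$* is an event "$u$ is wrong and $u'$ is right" with the following properties:

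- $u'=\sum_{j=0}^m\rho_\tau^{\,j}u_j$ is an instance of (R2) or (R3);
- $u$ is one of $u_0,\dots,u_m$;
- the variables $u,u_0,\dots,u_m$ are determined by $\rho_0,\dots,\rho_{\tau-1}$.

A *record* is a conjunction of collisions in distinct, fixed rounds such that, for every value of the random sequence, the variables of all the rules involved lie in one pool.

**Lemma 4.** *A record $Y$ with $D$ collisions satisfies $\mathbb E\,\mu(Y)\le2\varepsilon^D$.*

*Proof.* Let the last collision be in round $\tau$, and let $Y^-$ be the record without it. Fix $\rho_0,\dots,\rho_{\tau-1}$. Let $S$ consist of $u_0,\dots,u_m$ and the variables of $Y^-$. This window does not depend on $\rho_\tau$.

Let $Z(\rho_\tau)$ be the event that the errors of $u_0,\dots,u_m$ are the coefficients of a nonzero polynomial with root $\rho_\tau$. On legal assignments to $S\cup\{u'\}$, the last collision implies $Z(\rho_\tau)$. Two applications of (5) give

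$$\mu(Y)\le K^2\mu_S\big(Y^-\wedge Z(\rho_\tau)\big).$$

An assignment to $S$ satisfies $Z(\rho_\tau)$ for at most $2k$ values of $\rho_\tau$. Therefore

$$\mathbb E_{\rho_\tau}\mu(Y)\le K^2\Big(\frac{2k}{q}\,y_S(Y^-)+\theta\Big)\le\varepsilon\mu(Y^-)+K^2\theta.$$

Induction from (6) gives $\mathbb E\,\mu(Y)\le\varepsilon^D+(1+2K^2)\theta$. The last term is at most $q^{-2k}\le\varepsilon^D$. □

Next we show that a right fingerprint rarely goes with a wrong cell. Put $\delta=\Lambda^{5k}\varepsilon^{k/2}$.

**Lemma 5.** *For all $t$ and $i$,*

$$\mathbb E_r\,\mu\big(H_t(r)\text{ right},\ s^t_i\text{ wrong}\big)\le\delta.$$

*Proof.* We build a tree of cases. A case at depth $\tau$ is an event

$$H_t(r)\text{ right}\ \wedge\ Y\ \wedge\ \xi(t,v,r|\tau)\text{ wrong},$$

where $v$ is not the root and $Y$ is a record for the sequence $r$ with collisions only before round $\tau$. At depth 0 we have $v=i$ and $Y=\top$.

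For $\tau<2k$, let $p_\tau=v$ if the height of $v$ has the parity of $\tau$. Otherwise let $p_\tau$ be the parent of $v$.

If $p_\tau$ is a leaf, its register stays wrong in round $\tau$. There is then one successor, with the same $v$ and $Y$, and we count it as an ascent. If $p_\tau$ is internal, put $u'=\xi(t,p_\tau,r|(\tau+1))$ and distinguish two possibilities.

- *Ascent: $u'$ is wrong.* Then $p_\tau$ is not the root, because the fingerprint is right. The successor has $v=p_\tau$ and the same record.
- *Descent: $u'$ is right.* Append the collision "$\xi(t,v,r|\tau)$ is wrong and $u'$ is right" to $Y$. Some child of $p_\tau$ was wrong before the round. Otherwise $v=p_\tau$, and (R2) would make $u'$ wrong. That child is not updated, so it stays wrong. There is one successor for each choice of the child as the new $v$.

A case has at most $k+1$ successors. The deduction uses the fingerprint, the record, and the registers of $p_\tau$ and its children before and after the round. These are at most $8k+2$ variables.

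After an ascent $p_{\tau+1}$ is the parent of $p_\tau$, and after a descent it is a child. So the nodes $p_\tau$ form a walk, and all variables used along a branch lie in one pool of kind (a). The walk starts at height 0 and has height at most $k$ after $2k$ steps. Hence every branch has at least $k/2$ descents.

Apply Lemma 3 at each depth, and once more to retain only the final record $Y_\pi$ of each branch $\pi$. This gives

$$\mu\big(H_t(r)\text{ right},\ s^t_i\text{ wrong}\big)\le K^{4k+2}\sum_\pi\mu(Y_\pi).$$

The branches are sequences of choices of nodes, and the set of branches does not depend on $r$. By Lemma 4, the expectation is at most

$$2K^{4k+2}(k+1)^{2k}\varepsilon^{k/2}\le\delta.\qquad\square$$

Let $X_t(r)$ be the event that $H_{t-1}(r)$ is right and $H_t(r)$ is wrong.

**Lemma 6.** $\displaystyle\sum_{t=1}^T\mathbb E_r\,\mu(X_t(r))\le\Lambda^{3k}\delta.$

*Proof.* Write $H=H_{t-1}(r)$, $S=S_{t,r}$ and $S'=S'_{t,r}$. Let $Z$ be the event "$H$ right, $d_t$ wrong", and let $Z_i$ be the event "$H$ right, $s^{t-1}_i$ wrong". By (R4), Lemma 3 and (5),

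$$\mu(X_t(r))\le K^2\mu(Z)\le K^3\Big(\sum_{i\in J_t}\mu_S(Z_i)+\mu_S\big(Z\wedge s^{t-1}_{J_t}\text{ right}\big)\Big).$$

Consider the gate goods for $(t,r)$ in which $H$ and $s^{t-1}_{J_t}$ are right and $d_t$ is wrong. They differ only in the value of $d_t$, so a process produces at most one of them. Any process that does so has $H$ right. It also has $s^{t-1}_{I_t}$ wrong, since right operands give the right result. By (4),

$$\mu_S\big(Z\wedge s^{t-1}_{J_t}\text{ right}\big)\le K\sum_{i\in I_t}\mu_{S'}(Z_i).$$

Now (5) and Lemma 5 give $\mathbb E_r\,\mu(X_t(r))\le K^5(|I_t|+|J_t|)\delta$. The sum over $t$ is at most $2k^{2k}K^5\delta\le\Lambda^{3k}\delta$. □

It remains to locate a step at which a right fingerprint turns wrong. Examining the steps in order would cost a factor $K^{\Theta(T)}$, and binary search would cost $K^{\Theta(k\log k)}$. A $k$-ary search is cheap enough, but a window cannot hold $k$ fingerprints when $k$ is large. We therefore search on the digests and try again after each collision.

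**Lemma 7.** *For every $r$,*

$$\mu\big(H_0(r)\text{ right},\ H_T(r)\text{ wrong}\big)\le\Lambda^{9k}\Big(\sum_{t=1}^T\mu(X_t(r))+\varepsilon^k\Big).$$

*Proof.* Fix $r$ and drop it from the notation. Draw $(\rho_0,\dots,\rho_{2k-1})$ uniformly. A case at depth $\tau$ is now an event

$$X=\big(H_a\text{ right}\ \wedge\ H_b\text{ wrong}\ \wedge\ Y\big),$$

where $[a,b]$ is standard and $Y$ is a record with collisions only before round $\tau$. We start with $[0,T]$ and $Y=\top$. A branch stops when $b=a+1$ or $\tau=2k$.

Otherwise, let $a=a_0<\dots<a_k=b$ be the division points. For $0<j<k$, let $G_j$ mean that $\zeta(a_j,r,\rho_\tau)$ is right. Let $G_0$ and $G_k$ mean that $H_a$ and $H_b$, respectively, are right. Under $X$, the event $G_0$ holds and $G_k$ fails. A first use of Lemma 3 therefore splits $X$ into the $k$ events $X\wedge G_{j-1}\wedge\neg G_j$.

Now add $H_{a_{j-1}}$ and $H_{a_j}$ to the window. The failure of $G_j$ implies that $H_{a_j}$ is wrong, by (R3) if $j<k$ and by definition if $j=k$. A second use of Lemma 3 gives the following successors.

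- If $H_{a_{j-1}}$ is right, replace $[a,b]$ by $[a_{j-1},a_j]$.
- If $j>1$ and one of the $2k$ variables of $H_{a_{j-1}}$ is wrong, that variable and the right digest form a collision. Append it to $Y$ and keep $[a,b]$.

The two deductions use at most $12k+2\le13k$ variables each. The intervals along a branch are nested, so its variables lie in one pool of kind (b).

A round costs $K^4$ and has at most $k(2k+1)\le k^4$ successors. Thus there are at most $k^{8k}$ branches, and the set of branches does not depend on the random sequence.

A branch that reaches a unit interval ends in an event that implies some $X_t$. Any other branch has refined its interval fewer than $k$ times, so its record has at least $k$ collisions. Use Lemma 3 once more to retain only $X_t$ or only the record, and take expectations. By Lemma 4, the left side is at most

$$K^{8k+2}k^{8k}\Big(\sum_t\mu(X_t)+2\varepsilon^k\Big).$$

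Finally, $2K^{8k+2}k^{8k}\le\Lambda^{9k}$. □

**Theorem 8.** *The economy (3) has $\gamma^*\ge1$ if the program accepts, and $\gamma^*<1/K$ if it does not.*

*Proof.* If the program accepts, the true assignment is legal in every window. Run these processes at intensity 1 and all others at 0. Each good that is consumed in $A_0$ is consumed once and is also produced in $B_0$. Hence $B_0y\ge A_0y$, and so $By\ge Ay$.

Suppose that the program does not accept and that $\gamma^*\ge1/K$. Then the vector $y$ assumed in this section exists. In every legal assignment to $H_0(r)\cup H_T(r)\cup\{s^T_1\}$, the set $H_0(r)$ is right by (R1), and $s^T_1$ is wrong by (R5). By (6) and Lemma 3,

$$1\le K^3\Big(\mu\big(H_T(r)\text{ right},\ s^T_1\text{ wrong}\big)+\mu\big(H_0(r)\text{ right},\ H_T(r)\text{ wrong}\big)\Big).$$

Average over $r$ and apply Lemmas 5–7:

$$1\le K^3\big(\delta+\Lambda^{12k}\delta+\Lambda^{9k}\varepsilon^k\big)\le3K^3\Lambda^{17k}\varepsilon^{k/2}<\Lambda^{19k}\varepsilon^{k/2}\le1.$$

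This is a contradiction. □

## 5 Lower Bounds

**Theorem 9.** *Consider economies satisfying (A1).*

*(a) Fix $a>0$. Given that either $\gamma^*\ge1$ or $\gamma^*<(\log N)^{-a}$, deciding which holds is P-complete under logarithmic-space reductions.*

*(b) Fix $0<\eta<1$. If a $2^{(\log N)^{1-\eta}}$-approximation can be computed in polylogarithmic space, and in particular if it can be computed in NC, then every problem in P can be solved in polylogarithmic space.*

*Proof.* Testing $\gamma^*\ge1$ is a linear feasibility problem, so it is in P.

For hardness, take a circuit with $n$ gates, each a constant or a NAND gate. Evaluating such a circuit is P-complete. Let $k$ be the least integer with $k^k\ge n$ that exceeds a sufficiently large constant. Then $k^k=n^{O(1)}$ and $k=O(\log n)$.

Give each gate its own cell, with cell 1 for the output. Evaluate the gates in topological order, using a constant function or $g_t(u,v)=1-uv$. Fill the remaining steps with $g_t=0$. This is a program with $c=1$. Take $N=q^{1+Ck}$.

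The economy can be written in space $O(k\log q)=O(\log N)$. Indeed, variables, rules and pools have names of that length. So do windows and assignments, since a subset of a pool is given by at most $13k$ positions of $O(\log k)$ bits each. Equality of windows, legality and matrix entries are checked by enumerating variables and rules one at a time. To compute $\chi$ in (R4), it suffices to store the $k+1$ registers on the path from $o_t$ to the root, because all others stay zero.

For (a), take $K=k^{2\lceil a\rceil}$. Then $N=k^{O(k)}=n^{O(1)}$, and $\log N\le k^2$ for large $k$. So $K\ge(\log N)^a$, and Theorem 8 applies.

For (b), take $K=2^{k^b}$ with a fixed integer $b>1/\eta$. Then $\log N=O(k^{b+1})$, which is polylogarithmic in $n$. Also $(\log N)^{1-\eta}\le k^b$ for large $k$. By Theorem 8, the approximation decides the value of the circuit. □

We now turn to communication. The column indices are divided between two firms, and each firm knows its own columns of $A$ and $B$. The firms may use shared randomness and unlimited computation. They send messages in turn, and the last message announces an estimate of $\gamma^*$.

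We use the following bound for pointer chasing. One party has a map $f_1$ and the other a map $f_2$, both from $\{1,\dots,U\}$ to itself, with $U$ even. Starting from 1, the maps are applied alternately, $\ell$ times in all. Yehudayoff [20], improving on Nisan and Wigderson [15], showed that a protocol with fewer than $\ell$ messages which announces the parity of the result with probability at least $2/3$ on every input must use at least

$$c_0U/\ell-\ell\log U \tag{7}$$

bits. Here $c_0>0$ is an absolute constant.

**Theorem 10.** *Fix $0<\eta<1$. There is $\beta>0$ such that the following holds for all large $N$ and $\log N\le K\le N^\beta$. In the worst case over economies satisfying (A1) and divisions of the columns, the number of messages of at most $N^{2-\eta}$ bits needed to find a $K$-approximation with probability $2/3$ is $\kappa^{\Theta(\kappa)}$. The implied constants depend only on $\eta$.*

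*Proof.* For the upper bound, both firms run Algorithm 1. Each matrix-vector product takes two messages of $N(\log N)^{O(1)}$ bits.

For the lower bound, round $K$ up to an integer. Let $k=\lfloor\eta\kappa/C_1\rfloor$ for a large absolute constant $C_1$. Taking $\beta$ small makes $k$ as large as we need. Since $k\le\log N\le K$, we have $K\le q\le K^{83}$, and so

$$q^k\le N^{83\eta/C_1}.$$

Let $c$ be the largest integer with $q^{c+Ck}\le N$. Put $U=q^{2c}-1$ and $\ell=\lfloor k^{k/2}\rfloor$. For large $C_1$ and $N$,

$$1\le c\le\kappa,\qquad U\ge N^{2-\eta/2},\qquad \ell^2\le N^{\eta/4}. \tag{8}$$

Identify $\{1,\dots,U\}$ with a subset of $F^{2c}$, so that 1 becomes the zero vector. Give each successive pointer $2c$ fresh cells. Each symbol of a pointer is a function of the two halves of the preceding pointer, so one step computes it. A final step writes the parity of the last pointer into cell 1. At most $2c(\ell+1)+1$ cells and steps are needed. This is at most $k^k$ for large $k$, because $c=O(k/\eta)$.

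In the economy of this program, $g_t$ affects only the columns of the windows $S'_{t,r}$. Such a window determines $t$, since it contains $d_t$ and no other variable of that kind. Hence each column depends on at most one of $f_1$ and $f_2$, and we give it to a firm that knows the map concerned.

By Theorem 8, a $K$-approximation reveals the parity. With fewer than $\ell$ messages, the firms send at most

$$\ell N^{2-\eta}\le N^{2-3\eta/4}/\ell$$

bits. By (8), this is less than (7) for large $N$. So at least $\ell=\kappa^{\Omega(\kappa)}$ messages are needed. □

The two firms can simulate any method that reads $A$ and $B$ only through products with vectors whose entries have polylogarithmically many bits. Among such methods, and for $K$ in the range of Theorem 10, Algorithm 1 is therefore optimal up to the constant in the exponent. Taking $K=\log N$ shows that they need $N^{\Omega(1)}$ iterations to reach any constant factor.

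## 6 Further Remarks

Algorithm 1 also yields an intensity vector. If production plans are averaged along with the stocks they produce, it ends with $y^1,\dots,y^k\ge0$ such that

$$Ay^1\le e,\qquad Ay^{h+1}\le By^h\quad(h<k),\qquad By^k\ge\bar\gamma^ke.$$

Then $y=\sum_h\bar\gamma^{-h}y^h$ satisfies $By\ge\bar\gamma Ay$.

The same arguments give a threshold for planning over a finite horizon. Let $V_h=\max\{e^Tz:z\in P_h\}$.

**Proposition 11.** *Assume (A1).*

*(a) For $h\ge1$ and $0<\alpha<1$, the value $V_h$ can be approximated within a factor $1+\alpha$ in $(2h\log N/\alpha)^{O(h)}$ iterations. For fixed $\alpha$ and $h=o(\log N/\log\log N)$, this is $N^{o(1)}$.*

*(b) For any fixed $\beta>0$ and $h=\lceil\beta\log N/\log\log N\rceil$, it is P-hard to distinguish $V_h\ge1$ from $V_h\le1/N$.*

*Proof.* By induction, $z^Tx\le1$ for all $z\in P_h$ and $x\in Q_h$. Apply the Centering Procedure once more to $(P_h,Q_h)$, with $M=e^T$ and $v=1$. It returns scalars with

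$$z'\le V_h,\qquad x'V_h\le1,\qquad z'x'\ge N^{-(2h+1)/k}.$$

Hence $z'\ge N^{-(2h+1)/k}V_h$. A suitable $k=O(h\log N/\alpha)$ proves (a).

If $\gamma^*\ge1$, then $Ay^*/e^TAy^*$ belongs to every $P_h$, so $V_h\ge1$. In general $e^TBy\le N^4(x^*)^TBy$ for $y\ge0$, so (2) gives $V_h\le N^4(\gamma^*)^h$. Part (b) now follows from Theorem 9(a) with $a=5/\beta$. □

The exponent 3 in (A1) is a convenience. Theorem 2 holds for any fixed polynomial bound on the entries, with a different constant in Step 0. Repeating more rows and columns shows that Theorem 9 holds for entries bounded by any fixed positive power of $N$.

We have not matched the constants in the exponents of the upper and lower bounds. In particular, the power of $N$ that governs the number of rounds for a constant approximation factor remains to be determined.
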